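\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cg}{\mathfrak{g}}
\newcommand{\dst}{\rightsquigarrow}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A Short Proof of the Statistical Limit Theorems\\ in Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the limit theorems of Blanchet and
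Shapiro for optimal values and optimal solutions in distributionally robust
optimization. It covers phi-divergence and Wasserstein balls, constrained
parameters, and all three regimes of the radius at once. Duality, uniqueness of
the worst case distribution and differentiability of the robust objective are
not used. In the Wasserstein case the bias of the solution is deduced from the
expansion of the value alone, by convexity of the worst case expectation in the
loss function.
\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) modifies Empirical Risk Minimization
(ERM) by letting an adversary move the empirical measure within a small ball.
Blanchet and Shapiro \cite{BS} showed that the resulting estimators have three
kinds of limit, according to whether the effect of the adversary is smaller
than, comparable to, or larger than the sampling error. Our purpose is to prove
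this result by a shorter and more elementary route.

We first fix the setting. Let $X_1,X_2,\dots$ be i.i.d.\ copies of a random
vector $X$ with law $P_*$ on a closed set $\cS\subset\R^d$, and let $P_n$ be the
empirical measure. The parameter set $\Theta\subset\R^m$ is compact. The loss
$l_\theta(x)=l(x,\theta)$ is defined for $x\in\R^d$ and is continuous on
$\cS\times\Theta$. Given ambiguity sets $\M_\delta(P_n)$ containing $P_n$, and
radii $\delta_n\downarrow0$, put
\[
f(\theta):=\E_{P_*}[l_\theta],\qquad f_n(\theta):=\E_{P_n}[l_\theta],\qquad
\F_n(\theta):=\sup_{Q\in\M_{\delta_n}(P_n)}\E_Q[l_\theta].
\]
The minimal values of these functions on $\Theta$ are $\vartheta$,
$\vartheta_n$ and $\bar\vartheta_n$. We write $\Theta^*$ for the set of
minimizers of $f$, and $\theta_n$, $\bar\theta_n$ for minimizers of $f_n$,
$\F_n$.\footnote{Minimizers up to an error $o(a_n^2)$, with $a_n$ as in
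\eqref{rates}, serve equally well in all proofs. Probabilities of nonmeasurable
events are to be read as outer probabilities.}

The adversary acts on the scale $r_n:=\delta_n^\gamma$, where $\gamma>0$ depends
on the type of ball. We measure its effect by
\begin{equation}\label{premium}
R_n(h):=\sup_{Q\in\M_{\delta_n}(P_n)}\frac{\E_Q[h]-\E_{P_n}[h]}{r_n}\ \ge0,
\qquad \varrho_n(\theta):=R_n(l_\theta),
\end{equation}
so that $\F_n=f_n+r_n\varrho_n$. Throughout, $a_n\to0$ is a positive sequence
with
\begin{equation}\label{rates}
n^{-1/2}/a_n\to\alpha<\infty,\qquad r_n/a_n\to\beta<\infty .
\end{equation}
The three regimes of \cite{BS} correspond to the following choices.
\begin{center}
\begin{tabular}{clll}
(a) & $r_n=o(n^{-1/2})$: & $a_n=n^{-1/2}$, & $\alpha=1$, $\beta=0$;\\
(b) & $r_n=\beta n^{-1/2}$: & $a_n=n^{-1/2}$, & $\alpha=1$, $\beta>0$;\\
(c) & $n^{-1/2}=o(r_n)$: & $a_n=r_n$, & $\alpha=0$, $\beta=1$.
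\end{tabular}
\end{center}
We find the limit laws of $(\bar\vartheta_n-\vartheta)/a_n$ and, when
$\Theta^*=\{\theta^*\}$, of $(\bar\theta_n-\theta^*)/a_n$. Theorems
\ref{th-val} and \ref{th-sol} are the general statements. Theorems
\ref{th-phi-val} and \ref{th-phi-sol} treat phi-divergence balls, and Theorems
\ref{th-W-val} and \ref{th-W-sol} treat Wasserstein balls. Each has the same
number as its counterpart in the March 2023 version of \cite{BS}. In the
Wasserstein case we spell out three regularity conditions that the arguments of
\cite{BS} use tacitly. Examples \ref{ex-val} and \ref{ex-sol} show that the
conclusions can fail without them.

Most of the work in earlier proofs concerns optimal solutions. In \cite{BS} the
worst case distribution is analyzed by duality and argued to be unique, $\F_n$
is differentiated by Danskin's theorem, and the gradient is expanded uniformly.
The perturbation theorem of \cite{Sh93} then gives the limit. The Wasserstein
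analysis of Bartl, Drapeau, Ob\l\'oj and Wiesel \cite{BDOW} passes through the
limit of the worst case couplings. We use two observations instead.

First, it is enough to control difference quotients of $\varrho_n$ based at the
single point $\theta^*$. This is the stochastic differentiability idea of
Pollard \cite{Po85}, which we combine with the tilted problem of Shapiro
\cite{Sh93}. Second, $R_n(h)$ is convex in $h$, whether or not the loss is
convex in $\theta$. When convex functions converge pointwise to a differentiable
limit, their slopes converge too (cf.\ \cite[Theorem 24.5]{Ro70}). Hence the
Wasserstein value expansion, applied along a line of loss functions, already
determines the bias of the solution. The convexity fact is classical, but we
have not seen it used for this purpose. For phi-divergences we write down a
worst case density and check it by a tangent line inequality. That one
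calculation serves for both values and solutions.

Section \ref{sec-erm} lists the assumptions and the textbook limit theorems
that we use. Section \ref{sec-gen} proves the general statements. Sections
\ref{sec-val} and \ref{sec-sol} verify their hypotheses, for values and for
solutions respectively.

As to notation, $\dst$ is convergence in distribution, and $o_p$, $O_p$ have
their usual meaning. The symbols $\nabla$ and $\nabla_x$ denote gradients in
$\theta$ and in $x$. The norm on $\R^m$ is Euclidean.

\section{Statistics of ERM: Assumptions and Tools}\label{sec-erm}

We use three standard results. In the first two, $\theta$ ranges over a compact
subset of $\R^m$.
\begin{itemize}
\item[(F1)] If $h_\theta(X)$ is a.s.\ continuous in $\theta$ and
$\sup_\theta|h_\theta(X)|$ is integrable, then a.s.\
$\E_{P_n}[h_\theta]\to\E_{P_*}[h_\theta]$ uniformly in $\theta$
\cite[Example 19.8]{vdV}. Also, a.s.\ $P_n\to P_*$ weakly
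\cite[Theorem 11.4.1]{Du}.
\item[(F2)] If $h_\theta(X)$ is square integrable for some $\theta$, and is
Lipschitz in $\theta$ with a square integrable constant, then
$n^{1/2}(\E_{P_n}[h_\theta]-\E_{P_*}[h_\theta])$ converges weakly in the
sup-norm to a continuous centered Gaussian field with covariance
$\Cov_{P_*}(h_\theta,h_{\theta'})$ \cite[Example 19.7]{vdV}. In particular, its
increment between two random points at distance $o_p(1)$ is $o_p(1)$.
\item[(F3)] Let a map $T$ between Euclidean spaces be Hadamard directionally
differentiable at $0$, meaning that $(T(t_kw_k)-T(0))/t_k\to T'(0,w)$ whenever
$t_k\downarrow0$ and $w_k\to w$. If $v_n/a_n\dst W$, then
$(T(v_n)-T(0))/a_n\dst T'(0,W)$; see \cite{Sh91} or \cite[Theorem 18.11]{vdV}.
\end{itemize}

\subsection{Conditions for the Optimal Value}

\begin{assumption}\label{as-lip}
The variable $l(X,\theta)$ is square integrable for some $\theta\in\Theta$.
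Almost surely $l(X,\cdot)$ is Lipschitz on $\Theta$, with a square integrable
constant.
\end{assumption}

Under this assumption (F2) gives $n^{1/2}(f_n-f)\dst\cg$, a centered Gaussian
field with covariance $\Cov_{P_*}(l_\theta,l_{\theta'})$.

For consistency we need only that $\sup_{\theta\in\Theta}|l(X,\theta)|$ is
integrable, and we assume this throughout. It follows from Assumption
\ref{as-lip}, under which consistency is obtained in \cite{BS}, and it is
automatic in Sections \ref{sec-val} and \ref{sec-sol}. Thus $f$ is continuous
and, by (F1), $f_n\to f$ uniformly a.s.

\subsection{Conditions for Optimal Solutions}

Whenever solutions are discussed, $\Theta^*=\{\theta^*\}$.

\begin{assumption}[uniform second order growth]\label{as-growth}
There are $c>0$ and a neighborhood $\mathcal V$ of $\theta^*$ with the following
property. For all small $v\in\R^m$, the function $f(\theta)+v^T\theta$ has a
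minimizer $\theta_*(v)\in\mathcal V$ over $\Theta$, and
\[
c\|\theta-\theta_*(v)\|^2\le f(\theta)-f(\theta_*(v))+v^T(\theta-\theta_*(v)),
\qquad\theta\in\Theta\cap\mathcal V .
\]
\end{assumption}

Derivatives in $\theta$ are taken on a compact convex set $\cB$ that contains
all points of $\Theta$ near $\theta^*$. If $\Theta$ is convex, $\cB=\Theta$ will
do. In general one takes a closed ball around $\theta^*$, as in \cite{BS}, where
the gradient process is considered on a closed neighborhood of $\theta^*$.

\begin{assumption}\label{as-grad}
Almost surely $l(X,\cdot)$ is differentiable on $\cB$, and $\nabla l(X,\cdot)$
is Lipschitz there with a square integrable constant $\Psi(X)$. Moreover,
$\nabla l(X,\theta^*)$ is square integrable.
\end{assumption}

Put $Z_n:=\nabla f_n(\theta^*)-\nabla f(\theta^*)$. Under Assumption
\ref{as-grad} we may differentiate under the expectation, so
$n^{1/2}Z_n\dst Z\sim N(0,\Sigma)$ with $\Sigma:=\Cov(\nabla l(X,\theta^*))$.
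Let $\tau_n\in\Theta$ tend to $\theta^*$ in probability. The mean value theorem
and (F2), applied to the components of $\nabla l$, give
\begin{equation}\label{erm}
(f_n-f)(\tau_n)-(f_n-f)(\theta^*)
=Z_n^T(\tau_n-\theta^*)+o_p(n^{-1/2})\|\tau_n-\theta^*\| .
\end{equation}

\section{Statistics of DRO: Local Principles}\label{sec-gen}

\subsection{The DRO Optimal Value}

Since $\varrho_n\ge0$, we need to know $\varrho_n$ only near $\Theta^*$.
\begin{itemize}
\item[(V)] There is a continuous function $\varrho$ on $\Theta$ such that, for
every deterministic $\eta_n\downarrow0$,
\[
\sup\big\{|\varrho_n(\theta)-\varrho(\theta)|:\ \theta\in\Theta,\
\dist(\theta,\Theta^*)\le\eta_n\big\}=o_p(1).
\]
\end{itemize}
The hypothesis of \cite[Theorem 3.1]{BS} is the same with the supremum over all
of $\Theta$, so it implies (V). Conditions of this form may be evaluated at
random points $\tau_n$ with $\dist(\tau_n,\Theta^*)=o_p(1)$. Indeed, some
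deterministic $\eta_n\downarrow0$ bounds this distance with probability tending
to one.

Condition (V) gives consistency. For a fixed $\theta^0\in\Theta^*$,
\[
f(\bar\theta_n)+o_p(1)=f_n(\bar\theta_n)\le\F_n(\bar\theta_n)\le\F_n(\theta^0)
=\vartheta+o_p(1).
\]
Since $f$ is continuous and $\Theta$ is compact, it follows that
\begin{equation}\label{cons}
\dist(\bar\theta_n,\Theta^*)=o_p(1).
\end{equation}

\begin{theorem}\label{th-val}
Under Assumption \ref{as-lip} and condition {\rm(V)},
\begin{equation}\label{lim-val}
\frac{\bar\vartheta_n-\vartheta}{a_n}\ \dst\
\min_{\theta\in\Theta^*}\{\alpha\cg(\theta)+\beta\varrho(\theta)\}.
\end{equation}
If $\beta=0$, then also $\bar\vartheta_n=\vartheta_n+o_p(a_n)$.
\end{theorem}

\begin{proof}
We use the usual two-sided bound for a minimum (cf.\ \cite{Sh91}). Let
$G_n:=(f_n-f)/a_n+\beta\varrho$. By (F2), $G_n\dst\alpha\cg+\beta\varrho$. Since
$f\ge\vartheta$, with equality on $\Theta^*$,
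\[
\frac{(\F_n-f)(\bar\theta_n)}{a_n}\le\frac{\bar\vartheta_n-\vartheta}{a_n}
\le\inf_{\Theta^*}\frac{\F_n-f}{a_n}.
\]
By (V) and \eqref{cons}, the right side is $\min_{\Theta^*}G_n+o_p(1)$ and the
left side is $G_n(\bar\theta_n)+o_p(1)$. By (F2), replacing $\bar\theta_n$ by a
nearest point of $\Theta^*$ changes $G_n$ by $o_p(1)$. Hence
\[
(\bar\vartheta_n-\vartheta)/a_n=\min_{\Theta^*}G_n+o_p(1),
\]
and \eqref{lim-val} follows by continuous mapping. ERM is the case
$\varrho_n=\varrho=0$, and when $\beta=0$ it has the same $G_n$. This gives the
last claim.
\end{proof}

\subsection{The DRO Optimal Solutions}

For solutions we add a condition on difference quotients at $\theta^*$.
\begin{itemize}
\item[(S)] There is $b\in\R^m$ such that, for every deterministic
$\eta_n\downarrow0$,
\[
\sup_{\theta\in\Theta,\ 0<\|\theta-\theta^*\|\le\eta_n}
\frac{|\varrho_n(\theta)-\varrho_n(\theta^*)-b^T(\theta-\theta^*)|}
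{\|\theta-\theta^*\|}=o_p(1).
\]
\end{itemize}
In \cite[Theorem 3.2]{BS} it is assumed that $\varrho_n$ and $\varrho$ are
differentiable near $\theta^*$, and that $\nabla\varrho_n\to\nabla\varrho$
uniformly there in probability. The mean value theorem for $\varrho_n-\varrho$
then gives (S) with $b=\nabla\varrho(\theta^*)$.

\begin{theorem}\label{th-sol}
Let Assumptions \ref{as-growth} and \ref{as-grad} and conditions {\rm(V)} and
{\rm(S)} hold, and let $\theta_*(\cdot)$ be Hadamard directionally
differentiable at $0$. Then
\begin{equation}\label{lim-sol}
\frac{\bar\theta_n-\theta^*}{a_n}\ \dst\ \theta_*'(0,\alpha Z+\beta b).
\end{equation}
If $\beta=0$, then also $\bar\theta_n=\theta_n+o_p(a_n)$.
\end{theorem}

\begin{proof}
Put $v_n:=Z_n+a_n\beta b$ and $\tilde\theta_n:=\theta_*(v_n)$. By (F3),
\eqref{lim-sol} holds with $\tilde\theta_n$ in place of $\bar\theta_n$. In
particular $\|\tilde\theta_n-\theta^*\|=O_p(a_n)$. It remains to show that
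$d_n:=\|\bar\theta_n-\tilde\theta_n\|$ is $o_p(a_n)$. Define $e_n$ by
\[
\F_n(\theta)-\F_n(\theta^*)
=f(\theta)-f(\theta^*)+v_n^T(\theta-\theta^*)+e_n(\theta).
\]
By \eqref{rates}, \eqref{erm}, \eqref{cons} and (S), we have
$e_n(\tau_n)=o_p(a_n)\|\tau_n-\theta^*\|$ both for $\tau_n=\tilde\theta_n$ and
for $\tau_n=\bar\theta_n$. With probability tending to one, Assumption
\ref{as-growth} and the optimality of $\bar\theta_n$ give
\[
c\,d_n^2\le\F_n(\bar\theta_n)-\F_n(\tilde\theta_n)
+e_n(\tilde\theta_n)-e_n(\bar\theta_n)
\le o_p(a_n)\big(d_n+O_p(a_n)\big).
\]
Thus $(d_n/a_n)^2\le o_p(1)\,(d_n/a_n+1)$, so $d_n=o_p(a_n)$. When $\beta=0$,
ERM has the same $\tilde\theta_n$, which gives the last claim.
\end{proof}

In the applications we argue on a fixed sample path, outside one null set. By
compactness of $\Theta^*$ and of the unit sphere, it is enough to check the
following along every subsequence of indices, for points $\tau_n\in\Theta$. For
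(V), we need $\varrho_n(\tau_n)\to\varrho(\theta)$ whenever
$\tau_n\to\theta\in\Theta^*$. For (S), we need
\begin{equation}\label{quot}
\frac{\varrho_n(\tau_n)-\varrho_n(\theta^*)}{s_n}\to b^Tu
\end{equation}
whenever $\tau_n=\theta^*+s_nu_n$ with $0<s_n\to0$ and unit vectors $u_n\to u$.
We do not indicate subsequences in the notation.

\section{Local Principles in Action: Optimal Values}\label{sec-val}

\subsection{The Phi-Divergence Case}

Let $\phi:\R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$
and $\phi=\infty$ on $(-\infty,0)$. The ball $\M_\delta(P)$ consists of the
probability measures having a density $w$ with respect to $P$ such that
$\E_P[\phi(w)]\le\delta$. Here $r_n=\delta_n^{1/2}$.

\begin{assumption}\label{as-phi}
The function $\phi$ is $C^2$ near $1$, and $\kappa:=2/\phi''(1)\in(0,\infty)$.
\end{assumption}

\begin{proposition}\label{pr-phi}
Let Assumption \ref{as-phi} hold. Suppose that $\E_P[Y]=0$, $\E_P[Y^2]=1$ and
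$|Y|\le M$ $P$-a.s. For small $r>0$, the maximum of $\E_Q[Y]$ over
$Q\in\M_{r^2}(P)$ is attained at a density
\[
w=1+r\sqrt\kappa\,Y+o(r).
\]
The threshold for $r$ and the bound on the remainder in $L^\infty(P)$ depend
only on $\phi$ and $M$.
\end{proposition}

\begin{proof}
All remainders below are uniform in the stated sense. Since $\phi$ is minimal at
$1$, we have $\phi'(1)=0$ and $\phi(1+z)=z^2/\kappa+o(z^2)$. For some $t_0>0$,
the local inverse $\psi$ of $\phi'$ is positive, continuous and strictly
increasing on $[-2Mt_0,2Mt_0]$. It satisfies $\psi(y)=1+\kappa y/2+o(y)$.

Let $0\le t\le t_0$. The function $\mu\mapsto\E_P[\psi(tY-\mu)]$ is continuous
and strictly decreasing on $[-Mt_0,Mt_0]$. It is at least $1$ at $-Mt$ and at
most $1$ at $Mt$. So it equals $1$ at a unique point $\mu_t$, and
$|\mu_t|\le Mt$. By uniqueness and compactness, $\mu_t$ is continuous in $t$. We
obtain densities
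\[
w_t:=\psi(tY-\mu_t)=1+\kappa(tY-\mu_t)/2+o(t).
\]
Taking expectations shows that $\mu_t=o(t)$. Therefore
\[
w_t=1+\kappa tY/2+o(t),\qquad \E_P[\phi(w_t)]=\kappa t^2/4+o(t^2).
\]
For small $r$, the intermediate value theorem gives $t\in(0,4r/\sqrt\kappa)$
with $\E_P[\phi(w_t)]=r^2$. Then $t=2r/\sqrt\kappa+o(r)$, so $w_t$ has the
required form. Finally, let $w$ be any feasible density. Since $\phi$ lies above
its tangents and $\phi'(w_t)=tY-\mu_t$,
\[
0\ge\E_P[\phi(w)-\phi(w_t)]\ge\E_P[(tY-\mu_t)(w-w_t)]=t\,\E_P[Y(w-w_t)].
\]
Hence $w_t$ is optimal.
\end{proof}

Let $\sigma(\theta)$ and $\sigma_n(\theta)$ be the standard deviations of
$l_\theta$ under $P_*$ and $P_n$.

\begin{theorem}\label{th-phi-val}
Let Assumption \ref{as-phi} hold, let $\sup_{\theta\in\Theta}|l(X,\theta)|$ be
essentially bounded, and let $\sigma>0$ on $\Theta^*$. Then {\rm(V)} holds with
$\varrho=\sqrt\kappa\,\sigma$. Consequently, under Assumption \ref{as-lip},
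\[
\frac{\bar\vartheta_n-\vartheta}{a_n}\ \dst\
\min_{\theta\in\Theta^*}\{\alpha\cg(\theta)+\beta\sqrt\kappa\,\sigma(\theta)\}.
\]
\end{theorem}

\begin{proof}
The function $\sigma$ is continuous, so it is bounded away from zero on a
neighborhood $U$ of $\Theta^*$ in $\Theta$. By (F1), $\sigma_n\to\sigma$
uniformly a.s. For large $n$ and all $\theta\in U$, Proposition \ref{pr-phi}
therefore applies with a common $M$ to $P=P_n$ and
$Y=(l_\theta-f_n(\theta))/\sigma_n(\theta)$. It gives a worst case density
$1+r_n\Delta_{n,\theta}$ for $l_\theta$, where
\begin{equation}\label{weights}
\Delta_{n,\theta}=\sqrt\kappa\,\frac{l_\theta-f_n(\theta)}{\sigma_n(\theta)}+o(1)
\end{equation}
uniformly over the sample points and $\theta\in U$. Hence
$\varrho_n(\theta)=\E_{P_n}[\Delta_{n,\theta}\,l_\theta]
=\sqrt\kappa\,\sigma(\theta)+o(1)$ uniformly on $U$. Now apply Theorem
\ref{th-val}.
\end{proof}

The standard deviation expansion is well known; see \cite{Lam,DGN,GKL}. The form
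$(\phi')^{-1}(tY-\mu)$ of the density is the familiar Lagrange condition, which
He and Lam \cite{HL} expand to higher order. The proof above constructs such a
density directly from Assumption \ref{as-phi}.

\subsection{The Wasserstein Distance Case}

Fix $p\in(1,\infty)$, let $q:=p/(p-1)$, and let $\|\cdot\|$ be a norm on $\R^d$
with dual norm $\|\cdot\|_*$. The ball $\M_\delta(P)$ consists of the laws of
$\cS$-valued vectors $Y$ that can be coupled with $\xi\sim P$ so that
$\E\|Y-\xi\|^p\le\delta$. Here $r_n=\delta_n^{1/p}$. For a continuous vector
field $g$ on $\R^d$, put
\[
N(g):=\big(\E_{P_*}\|g(X)\|_*^q\big)^{1/q}.
\]

\begin{assumption}\label{as-supp}
The support $K$ of $P_*$ is compact, and $P_*(\partial\cS)=0$.
\end{assumption}

The second condition, taken from \cite{BDOW}, is vacuous when $\cS=\R^d$. That
is in effect the case treated in \cite{BS}, where displacements are
unrestricted. We fix a sample path on which all $X_i$ lie in $K$ and
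$P_n\to P_*$ weakly.

\begin{proposition}\label{pr-W}
Let Assumption \ref{as-supp} hold. Let $h_n\in C^1(\R^d)$ satisfy
$|h_n(x)|\le C(1+\|x\|^p)$ on $\cS$, with $C$ independent of $n$. If
$\nabla_xh_n\to g$ uniformly on compact sets, then $R_n(h_n)\to N(g)$.
\end{proposition}

\begin{proof}
For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $n$ and
all $x\in K$, $y\in\cS$,
\[
|h_n(y)-h_n(x)-g(x)^T(y-x)|\le\varepsilon\|y-x\|+C_\varepsilon\|y-x\|^p .
\]
Indeed, if $\|y-x\|$ is below a suitable $\eta>0$, the first term suffices, by
the mean value theorem and the uniform continuity of $g$ near $K$. Otherwise the
second term suffices, because the left side is at most a constant times
$1+\|y-x\|^p$. Thus every coupling with $\xi\sim P_n$, $Y\in\cS$ and
$\E\|Y-\xi\|^p\le r_n^p$ satisfies
\[
\big|\E[h_n(Y)-h_n(\xi)]-\E[g(\xi)^T(Y-\xi)]\big|
\le\varepsilon r_n+C_\varepsilon r_n^p .
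\]
Since $p>1$, we get $R_n(h_n)=L_n+o(1)$, where $L_n\ge0$ is the supremum of
$\E[g(\xi)^T(Y-\xi)]/r_n$ over these couplings. By H\"older's inequality,
\[
L_n\le c_n:=\big(\E_{P_n}\|g\|_*^q\big)^{1/q}\to N(g).
\]

This finishes the proof if $N(g)=0$. Otherwise choose vectors $z_1,\dots,z_n$
with
\[
\|z_i\|=\big(\|g(X_i)\|_*/c_n\big)^{q-1},\qquad
g(X_i)^Tz_i=\|g(X_i)\|_*\|z_i\| .
\]
For large $n$ they are uniformly bounded, $n^{-1}\sum_i\|z_i\|^p=1$, and
$n^{-1}\sum_ig(X_i)^Tz_i=c_n$. Move $X_i$ to $X_i+r_nz_i$ unless this would
leave $\cS$. The exceptional points lie within $O(r_n)$ of $\partial\cS$. By
weak convergence, the upper limit of their proportion is at most
$P_*\{\dist(X,\partial\cS)\le\eta\}$ for every $\eta>0$, so it is zero. Hence
$L_n\ge c_n-o(1)$.
\end{proof}

\begin{assumption}\label{as-W}
The gradient $\nabla_xl$ exists and is continuous on $\R^d\times\Theta$, and
$|l(x,\theta)|\le C(1+\|x\|^p)$ on $\cS\times\Theta$.
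\end{assumption}

The growth condition of \cite[Theorem 4.2]{BS} is that
\begin{equation}\label{BSgrowth}
\sup_{z\in\R^d}\frac{\|\nabla_xl(x+z,\theta)-\nabla_xl(x,\theta)\|}{1+\|z\|^{p-1}}
\quad\text{is locally bounded in }(x,\theta).
\end{equation}
It implies ours by integration along segments from a fixed point of $\cS$.

\begin{theorem}\label{th-W-val}
Under Assumptions \ref{as-supp} and \ref{as-W}, condition {\rm(V)} holds with
$\varrho(\theta)=N(\nabla_xl_\theta)$. Consequently, under Assumption
\ref{as-lip},
\[
\frac{\bar\vartheta_n-\vartheta}{a_n}\ \dst\ \min_{\theta\in\Theta^*}
\Big\{\alpha\cg(\theta)
+\beta\big(\E_{P_*}\|\nabla_xl(X,\theta)\|_*^q\big)^{1/q}\Big\}.
\]
\end{theorem}

\begin{proof}
The function $\varrho$ is continuous. If $\tau_n\to\theta$, Proposition
\ref{pr-W} with $h_n=l_{\tau_n}$ gives $\varrho_n(\tau_n)\to\varrho(\theta)$.
Now apply Theorem \ref{th-val}.
\end{proof}

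The hypothesis $\varrho>0$ on $\Theta^*$, imposed in \cite{BS}, is not needed
here. The H\"older argument in Proposition \ref{pr-W} follows \cite{BDOW}, where
the center of the ball is fixed; for empirical centers see also \cite{GCK}.
Positive boundary mass is studied in \cite{LSS} for two-stage problems. The next
example shows that neither $P_*(\partial\cS)=0$ nor the joint continuity of
$\nabla_xl$ can simply be omitted.

\begin{example}\label{ex-val}
Take $d=m=1$, $p=2$, $\Theta=[-1,1]$ and $X\equiv0$, in regime (c). For both
losses below, $f(\theta)=\theta^2$ and $\varrho(0)=1$, so the formula would give
$\bar\vartheta_n/r_n\to1$.

(i) If $\cS=(-\infty,0]$ and $l=\theta^2+x$, then $\bar\vartheta_n=0$.

(ii) Let $\cS=\R$ and $l=\theta^2+\zeta$, where
$\zeta(x,\theta):=x^3/(x^2+\theta^2)$ and $\zeta(0,0):=0$. The function $\zeta$
is homogeneous of degree one and smooth off the origin, hence Lipschitz. It is
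$C^1$ in $x$ for every $\theta$, and \eqref{BSgrowth} holds. But
$\zeta\le x^2/(2|\theta|)$, so
$\bar\vartheta_n\le\F_n(r_n^{2/3})\le\frac32r_n^{4/3}=o(r_n)$.\hfill$\square$
\end{example}

\section{Local Principles in Action: Optimal Solutions}\label{sec-sol}

In this section $\Theta^*=\{\theta^*\}$, Assumptions \ref{as-growth} and
\ref{as-grad} hold, and $\theta_*(\cdot)$ is Hadamard directionally
differentiable at $0$. Condition (V) was checked above, so by Theorem
\ref{th-sol} only \eqref{quot} remains. For $\tau_n=\theta^*+s_nu_n$ as in
\eqref{quot}, put
\begin{equation}\label{kn}
k_n:=\frac{l_{\tau_n}-l_{\theta^*}}{s_n},\qquad\text{so that}\qquad
\varrho_n(\tau_n)=R_n(l_{\theta^*}+s_nk_n).
\end{equation}

\subsection{The Phi-Divergence Case}

\begin{theorem}\label{th-phi-sol}
Let Assumption \ref{as-phi} hold, let $\sup_{\theta\in\Theta}|l(X,\theta)|$ be
essentially bounded, and let $\sigma(\theta^*)>0$. Then
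\[
\frac{\bar\theta_n-\theta^*}{a_n}\ \dst\
\theta_*'\big(0,\ \alpha Z+\beta\sqrt\kappa\,\nabla\sigma(\theta^*)\big).
\]
\end{theorem}

\begin{proof}
Each of the worst case densities in \eqref{weights} at $\theta^*$ and $\tau_n$
is feasible for the other parameter. Therefore
\begin{equation}\label{sand-phi}
\E_{P_n}[\Delta_{n,\theta^*}k_n]
\le\frac{\varrho_n(\tau_n)-\varrho_n(\theta^*)}{s_n}
\le\E_{P_n}[\Delta_{n,\tau_n}k_n].
\end{equation}
Let $k:=u^T\nabla l(\cdot,\theta^*)$. Assumption \ref{as-grad} gives
\[
|k_n-k|\le s_n\Psi+\|u_n-u\|\,\|\nabla l(\cdot,\theta^*)\| .
\]
By the strong law for $\Psi$ and $\|\nabla l(\cdot,\theta^*)\|$, we have
$\E_{P_n}|k_n-k|\to0$ and $\E_{P_n}|k|=O(1)$. The functions in \eqref{weights}
are uniformly bounded, so the right side of \eqref{sand-phi} equals
\[
\sqrt\kappa\,\frac{\Cov_{P_n}(l_{\tau_n},k)}{\sigma_n(\tau_n)}+o(1)
\ \longrightarrow\
\sqrt\kappa\,\frac{\Cov_{P_*}(l_{\theta^*},k)}{\sigma(\theta^*)}
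=\sqrt\kappa\,u^T\nabla\sigma(\theta^*).
\]
The convergence uses (F1) for the family $l_\theta\nabla l(\cdot,\theta^*)$. The
last equality is differentiation under the expectation, which Assumption
\ref{as-grad} permits. The left side of \eqref{sand-phi} has the same limit by
the same argument. This proves \eqref{quot}.
\end{proof}

\subsection{The Wasserstein Distance Case}

Suppose now that $\|\cdot\|_*$ is continuously differentiable away from the
origin. This covers the $\ell_{\bar p}$ norms, $1<\bar p<\infty$, considered in
\cite{BS}. Since $q>1$, the function $J(y):=\|y\|_*^q$ is then $C^1$ on all of
$\R^d$.

\begin{assumption}\label{as-mixed}
The Jacobian $H(x,\theta)$ of $\nabla_xl(x,\theta)$ with respect to $\theta$
exists and is continuous on $\R^d\times\cB$. The gradient $\nabla l$ exists and
satisfies $\|\nabla l(x,\theta)\|\le C(1+\|x\|^p)$ on $\cS\times\cB$.
\end{assumption}

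The growth bound follows from \eqref{BSgrowth} for the full gradient in
$(x,\theta)$, which is how that condition reads in \cite[Section 5.2]{BS}. It
also follows from the Lipschitz property of the full gradient invoked in the
proof there. That proof passes to the limit inside the mixed derivative $H$, and
so relies on its continuity.

\begin{theorem}\label{th-W-sol}
Let Assumptions \ref{as-supp}, \ref{as-W} and \ref{as-mixed} hold. Put
$\varrho(\theta)=(\E_{P_*}\|\nabla_xl(X,\theta)\|_*^q)^{1/q}$, and suppose that
$\varrho(\theta^*)>0$. Then\footnote{The normalization \eqref{rates} corrects
some misprints in \cite{BS}. The factor $\beta$ is missing there in cases (b-W)
and (B-W), the factor $\beta^{1/2}$ should be absent in (C-phi), and
$\delta_n^{-1/2}$ should be $\delta_n^{-1/p}$ in (C-W). In cases (b-phi) and
(B-phi), the $\beta$ of \cite{BS} is our $\beta^2$.}
\[
\frac{\bar\theta_n-\theta^*}{a_n}\ \dst\
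\theta_*'\big(0,\ \alpha Z+\beta\nabla\varrho(\theta^*)\big).
\]
\end{theorem}

\begin{proof}
By Assumption \ref{as-mixed}, $|k_n(x)|\le C(1+\|x\|^p)$ on $\cS$, and
\[
\nabla_xk_n(x)=\int_0^1H(x,\theta^*+\lambda s_nu_n)\,u_n\,d\lambda
\ \to\ H(x,\theta^*)u
\]
uniformly on compact sets. So for every fixed $t\in\R$, Proposition \ref{pr-W}
gives
\[
\chi_n(t):=R_n(l_{\theta^*}+tk_n)\ \to\
\chi(t):=N\big(\nabla_xl_{\theta^*}+tH(\cdot,\theta^*)u\big).
\]
Since $J$ is $C^1$, $K$ is compact and $\chi(0)=\varrho(\theta^*)>0$, the chain
rule applies to both $\chi$ and $\varrho$, and it yields
\[
\chi'(0)=q^{-1}\varrho(\theta^*)^{1-q}\,
\E_{P_*}\big[J'(\nabla_xl(X,\theta^*))\,H(X,\theta^*)u\big]
=u^T\nabla\varrho(\theta^*).
\]
Each $\chi_n$ is a supremum of affine functions of $t$, hence convex. Fix $t>0$.
By \eqref{kn}, as soon as $s_n\le t$,
\[
\frac{\chi_n(0)-\chi_n(-t)}{t}
\le\frac{\varrho_n(\tau_n)-\varrho_n(\theta^*)}{s_n}
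\le\frac{\chi_n(t)-\chi_n(0)}{t}.
\]
Let $n\to\infty$ and then $t\downarrow0$. Both outer terms tend to $\chi'(0)$,
which proves \eqref{quot}.
\end{proof}

For $p=2$, limits of this kind were obtained by Blanchet, Murthy and Si
\cite{BMS}. For general $p$ and an interior minimizer, see \cite{BDOW}. Both
papers allow noncompact support, which we, like \cite{BS}, do not treat. Our
last example shows that a Lipschitz gradient and a smooth $\varrho$ cannot
replace the continuity of $H$.

\begin{example}\label{ex-sol}
In the setting of Example \ref{ex-val}(ii), take
$l=\theta^2+x+\theta\zeta(x,\theta)$. The last term is homogeneous of degree two
and smooth off the origin, so the full gradient of $l$ is Lipschitz, with
constant $L$ say. We have $f(\theta)=\theta^2$ and $\varrho\equiv1$, so the
formula would give $\bar\theta_n/r_n\to0$.

Write $r=r_n$ and $\nu:=\partial_xl(r,\theta)$. For small $r$ we have
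$\nu\ge1-Lr\ge Lr$, and hence
\[
l(y,\theta)\le l(r,\theta)+\nu(y-r)+\frac{\nu}{2r}(y-r)^2
=l(r,\theta)+\frac{\nu}{2r}(y^2-r^2).
\]
The ball consists of the laws with $\E[Y^2]\le r^2$, so
$\F_n(\theta)=l(r,\theta)$. Therefore
\[
\F_n(rz)=r+r^2\Big(z^2+\frac{z}{1+z^2}\Big).
\]
The bracket vanishes at $z=0$ and is negative at $z=-1/2$. Thus
$\bar\theta_n/r_n$ stays bounded away from zero.\hfill$\square$
\end{example}

\begin{thebibliography}{99}

\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob\l\'oj and J.~Wiesel.
Sensitivity analysis of Wasserstein distributionally robust optimization
problems. \emph{Proc. R. Soc. A}, 477:20210176, 2021.

\bibitem{BMS} J.~Blanchet, K.~Murthy and N.~Si.
Confidence regions in Wasserstein distributionally robust estimation.
\emph{Biometrika}, 109:295--315, 2022.

\bibitem{BS} J.~Blanchet and A.~Shapiro.
Statistical limit theorems in distributionally robust optimization.
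arXiv:2303.14867, March 2023.

\bibitem{DGN} J.~Duchi, P.~Glynn and H.~Namkoong.
Statistics of robust optimization: a generalized empirical likelihood approach.
\emph{Math. Oper. Res.}, 46:946--969, 2021.

\bibitem{Du} R.~M.~Dudley.
\emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{GCK} R.~Gao, X.~Chen and A.~J.~Kleywegt.
Wasserstein distributionally robust optimization and variation regularization.
arXiv:1712.06050.

\bibitem{GKL} J.~Gotoh, M.~J.~Kim and A.~E.~B.~Lim.
Worst-case sensitivity. arXiv:2010.10794.

\bibitem{HL} S.~He and H.~Lam.
Higher-order expansion and Bartlett correctability of distributionally robust
optimization. arXiv:2108.05908.

\bibitem{Lam} H.~Lam.
Robust sensitivity analysis for stochastic systems.
\emph{Math. Oper. Res.}, 41:1248--1275, 2016.

\bibitem{LSS} H.~Lei, Q.~Shu and H.~Sun.
Joint first-order sensitivity analysis of two-stage Wasserstein
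distributionally robust optimization with conic recourse. arXiv:2612.38542.

\bibitem{Po85} D.~Pollard.
New ways to prove central limit theorems.
\emph{Econometric Theory}, 1:295--313, 1985.

\bibitem{Ro70} R.~T.~Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Sh91} A.~Shapiro.
Asymptotic analysis of stochastic programs.
\emph{Ann. Oper. Res.}, 30:169--186, 1991.

\bibitem{Sh93} A.~Shapiro.
Asymptotic behavior of optimal solutions in stochastic programming.
\emph{Math. Oper. Res.}, 18:829--845, 1993.

\bibitem{vdV} A.~W.~van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
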